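\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}\newcommand{\hX}{\widehat{\mathcal X}}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Ra}{\mathsf R}
\newcommand{\alr}{\alpha_{\rm r}}\newcommand{\alc}{\alpha_{\rm c}}
\newcommand{\lr}{\lambda_{\rm r}}\newcommand{\lc}{\lambda_{\rm c}}
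\newcommand{\rc}{\rho_{\rm c}}\newcommand{\nl}{\nu_{\rm loc}}
\DeclareMathOperator{\bcirc}{bcirc}\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\unfold}{unfold}\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp convergence rates of the randomized regularized\\ extended Kaczmarz algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized regularized extended Kaczmarz algorithm of Du and Sun solves tensor recovery models with {\it inconsistent} measurements. It is known to converge linearly in expectation under a {\it global} error bound. We improve this result for the same algorithm and the same range of stepsizes. On ill-conditioned problems we enlarge the exponent of the rate by a factor tending to four, which is optimal. We then show that the asymptotic rate needs only a {\it local} error bound, that such a bound is necessary for uniform linear convergence, and that its H\"older versions characterize the polynomial rates. For sparse tensor recovery, the new rate stays bounded away from one as the regularization parameter grows.
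\end{abstract}

\section{Introduction}
Recovering multiway data from noisy measurements often amounts to finding a structured least squares solution of a system $\cA*\cX=\cB$, where $\cA\in\R^{N_1\times N_2\times N_3}$, $\cB\in\R^{N_1\times K\times N_3}$, and $*$ is the t-product \cite{KM}. Du and Sun \cite{DS} formulated this task as
\begin{equation}\label{mp}
\hX=\argmin_{\cX\in\R^{N_2\times K\times N_3}}f(\cX),\quad\text{s.t.}\quad \cA^\top*\cA*\cX=\cA^\top*\cB,
\end{equation}
with $f$ real-valued and $\gamma$-strongly convex. Their randomized regularized extended Kaczmarz (RREK) algorithm combines the methods of Chen and Qin \cite{CQ} and of Zouzias and Freris \cite{ZF}. Let $D_k$ be the Bregman distance between its $k$th iterate and $\hX$. The main result \cite[Theorem 3.2]{DS} assumes that $f$ is strongly admissible, which provides a global error bound with a constant $\nu>0$. It shows that $\E[D_k]$ decays at every rate larger than $\max\{\rc,\rho_{\rm r}\}$, where $\rc$ is the rate of an auxiliary sequence and
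\begin{equation}\label{old}
\rho_{\rm r}=1-\Big(1-\frac\beta2\Big)\frac{\alr\nu}{\|\cA\|_{\rm F}^2}.
\end{equation}
Here $\alr$ is a stepsize and $\beta\in(0,2)$ is the same stepsize after normalization.

The closest later work is that of Sch\"opfer, Lorenz, Tondji, and Winkler \cite[Theorem 4.2]{SLTW}, who use $\beta=1$ and allow more general data misfits. Assuming that $\partial f$ grows at most linearly, they obtain the rate $O(1/k)$. Under a global error bound they obtain $O(kq^k)$, with a row contraction factor of the form (\ref{old}). Relaxed and adaptive block variants are analyzed in \cite{D1,D2}. For consistent constraints, Leplat, Dong, and Yin \cite{LDY} prove contraction under an error bound and compute local constants for two geometries. For the linear randomized Kaczmarz algorithm \cite{SV}, the mean and the mean squared error obey exact recursions \cite{GR,AWL}, but these are not available once a regularizer is present.

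In this paper, we keep the RREK algorithm unchanged and prove the following.
\begin{itemize}
\item The factor $1-\beta/2$ in (\ref{old}) can be replaced by an explicit factor that is never smaller and tends to $1$ as the problem becomes ill-conditioned (Theorem \ref{global}). After the stepsize is optimized, the gain in the exponent tends to four.
\item In the asymptotic rate, $\nu$ can be replaced by a local constant $\nl\ge\nu$ (Theorem \ref{main}). Neither admissibility nor a growth condition is assumed. The ratio $\nl/\nu$ is unbounded for sparse recovery and can be infinite in general. The same theorem gives polynomial rates with the optimal constant, and $\E[D_k]=o(1/k)$ for every $f$.
\item A lower bound valid for every $f$, $\cA$, and $\cB$ shows that these local conditions are necessary for estimates that are uniform in the initial values (Corollary \ref{converse}).
\end{itemize}

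Several of our tools have earlier sources. We view the row step as dual coordinate descent \cite{Petra} and use the sum of a squared distance and the objective, as in \cite{Nes}. Moreau envelopes were used as Lyapunov functions for stochastic methods by Davis and Drusvyatskiy \cite{DD}, and exponential weights are classical in drift analysis \cite{Hajek}. For deterministic gradient methods, the relation between error bounds and rates is studied in \cite{BNPS,NNG}.

Section 2 fixes the notation and recalls the algorithm. Section 3 contains the convergence theorems, and section 4 applies them to special objectives. Section 5 proves the lower bounds, and section 6 concludes.

\section{Preliminaries}

\subsection{Basic notation}
Tensors are denoted by calligraphic letters and matrices by boldface letters. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|$ for the Frobenius norm, and $\sigma_{\min}(\cdot)$ for the smallest nonzero singular value. The horizontal slice $\cW_{i,:,:}$ is abbreviated to $\cW_i$. Zero slices of $\cA$ are never sampled, so we assume that it has no zero horizontal or lateral slice.

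\subsection{Tensor basics}
Let $\unfold(\cX)$ stack the frontal slices of $\cX$, and let $\bcirc(\cA)$ be the block circulant matrix with first block column $\unfold(\cA)$. The t-product is given by $\unfold(\cA*\cX)=\bcirc(\cA)\unfold(\cX)$. The transpose $\cA^\top$, the pseudoinverse $\cA^\dag$, and the spectral norm $\|\cA\|_2$ correspond to those of $\bcirc(\cA)$. Set
\[
\Ra:=\ran_K(\cA)=\{\cA*\cX\mid\cX\in\R^{N_2\times K\times N_3}\},\qquad
\cP:=\cA*\cA^\dag,\qquad \sigma:=\sigma_{\min}(\bcirc(\cA)).
\]
Multiplication by $\cP$ is the orthogonal projection onto $\Ra$, and $\|\cA^\top*\cU\|\ge\sigma\|\cU\|$ on $\Ra$. The constraint in (\ref{mp}) is equivalent to $\cA*\cX=\cP*\cB$. We also need
\[
F_i:=\|\cA_i\|^2,\quad F:=\sum_iF_i,\quad
\lr:=\max_i\frac{\|\cA_i\|_2^2}{F_i},\quad
\lc:=\max_j\frac{\|\cA_{:,j,:}\|_2^2}{\|\cA_{:,j,:}\|^2},\quad
\chi:=\max_i\frac{\|\cP_i\|_2^2}{F_i}.
\]
Since $\cP_i=\cA_i*\cA^\dag$ and $\|\cP_i\|_2\le1$, we have
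\begin{equation}\label{chi}
\chi\le\lr/\sigma^2,\qquad \chi\le1/\min_iF_i.
\end{equation}

Let $\mathbb P_i$ and $\E_i$ refer to an index $i$ drawn with probability $F_i/F$. For nonzero $\cG\in\Ra$ we have $\|\cG_i\|^2=\|\cP_i*\cG\|^2\le\chi F_i\|\cG\|^2$. Hence, for every $L\ge0$,
\[
\|\cG\|^2\le\chi F\,\mathbb P_i(\|\cG_i\|>L)\,\|\cG\|^2+N_1L^2.
\]
Taking $L=0$ gives $\chi F\ge1$, and therefore
\begin{equation}\label{prob}
\mathbb P_i(\|\cG_i\|\le L)\le q_0+\frac{N_1L^2}{\|\cG\|^2},\qquad q_0:=1-\frac1{\chi F}\in[0,1).
\end{equation}

\subsection{Convex optimization basics}
We use the following standard facts; see \cite{Beck}. The conjugate $f^*$ has a $1/\gamma$-Lipschitz gradient, and $\cY\in\partial f(\cX)$ if and only if $\cX=\nabla f^*(\cY)$. For such a pair, the Bregman distance satisfies
\begin{equation}\label{breg}
D_{f,\cY}(\cX,\hX)=f^*(\cY)-\langle\cY,\hX\rangle+f(\hX)\ge\frac\gamma2\|\cX-\hX\|^2.
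\end{equation}
Each $\cY\in\ran_K(\cA^\top)$ equals $\cA^\top*\cU$ for exactly one $\cU\in\Ra$. With $\cX=\nabla f^*(\cY)$, define the convex function $g$ on $\Ra$ by
\[
g(\cU):=D_{f,\cY}(\cX,\hX),\qquad\text{so that}\qquad\nabla g(\cU)=\cA*(\cX-\hX).
\]
The optimality condition $\partial f(\hX)\cap\ran_K(\cA^\top)\neq\emptyset$ gives $\min g=0$. For $\cU,\cW\in\Ra$,
\begin{equation}\label{smooth}
g(\cU+\cW)\le g(\cU)+\langle\nabla g(\cU),\cW\rangle+\frac{\|\cA^\top*\cW\|^2}{2\gamma}
\le\Big(\sqrt{g(\cU)}+\frac{\|\cA^\top*\cW\|}{\sqrt{2\gamma}}\Big)^2,
\end{equation}
where the second step uses $\langle\nabla g(\cU),\cW\rangle=\langle\cX-\hX,\cA^\top*\cW\rangle$ and (\ref{breg}).

\begin{definition}[error bound constants]
For $p\ge1$, with $\cU$ ranging over $\{g>0\}$, let
\[
\nu:=\inf\frac{\|\nabla g(\cU)\|^2}{g(\cU)},\qquad
\nl:=\liminf_{g(\cU)\to0}\frac{\|\nabla g(\cU)\|^2}{g(\cU)},\qquad
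\kappa_p:=\liminf_{g(\cU)\to0}\frac{\|\nabla g(\cU)\|^2}{g(\cU)^{1+1/p}}.
\]
\end{definition}

By \cite[Lemma 2.14]{DS}, strong admissibility implies $\nu>0$. Our $\nu$ is the largest constant that can be used in that lemma, and hence in (\ref{old}).

\begin{lemma}\label{basic}
The sublevel sets of $g$ are compact, $\|\nabla g\|\to\infty$ as $g\to\infty$, and $\inf_{g\ge\varepsilon}\|\nabla g\|>0$ for every $\varepsilon>0$. Moreover, $\kappa_1=\infty$ and $\nu\le\nl\le2\sigma^2/\gamma$.
\end{lemma}
\begin{proof}
For every $L>0$ we have $f^*(\cY)\ge L\|\cY\|-\max_{\|\cX\|\le L}f(\cX)$. Thus $g(\cU)/\|\cU\|\to\infty$ as $\|\cU\|\to\infty$, and the sublevel sets are compact. Let $d(\cU)$ be the distance from $\cU$ to $\{g=0\}$. Convexity gives $g\le\|\nabla g\|\,d$, which proves the second assertion. The third follows from the second by compactness. Also $d\to0$ as $g\to0$, so $\kappa_1=\infty$.

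Choose $\cW\in\Ra$ with $\|\cW\|=1$ and $\|\cA^\dag*\cW\|=1/\sigma$. For $t>0$, a minimizer $\cU$ of $g-t\langle\cW,\cdot\rangle$ satisfies $\nabla g(\cU)=t\cW$. By (\ref{breg}),
\[
g(\cU)\ge\frac\gamma2\|\cA^\dag*\cA*(\cX-\hX)\|^2=\frac{\gamma t^2}{2\sigma^2}.
\]
By the third assertion, $g(\cU)\to0$ as $t\to0$. Hence $\nl\le2\sigma^2/\gamma$.
\end{proof}

\subsection{The RREK algorithm}
Algorithm 1 is \cite[Algorithm 2]{DS} without its stopping test. That paper takes $\cZ^{(0)}=\cB$; we also allow warm starts. All indices are drawn independently, and the stepsize conditions below are assumed throughout.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} The RREK algorithm for (\ref{mp})\\
\midrule
{\bf Input}: $\cA$, $\cB$, and stepsizes $0<\alr<2\gamma/\lr$, $0<\alc<2/\lc$.\\[2pt]
{\bf Initialize}: $\cZ^{(0)}\in\cB+\Ra$, $\cY^{(0)}\in\ran_K(\cA^\top)$, $\cX^{(0)}=\nabla f^*(\cY^{(0)})$.\\[2pt]
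{\bf for} $k=1,2,\ldots$ {\bf do}\\[2pt]
\qquad Draw $j=j_k$ with probability $\|\cA_{:,j,:}\|^2/F$ and $i=i_k$ with probability $F_i/F$\\[2pt]
\qquad $\cZ^{(k)}=\cZ^{(k-1)}-\alc\,\cA_{:,j,:}*(\cA_{:,j,:})^\top*\cZ^{(k-1)}/\|\cA_{:,j,:}\|^2$\\[2pt]
\qquad $\cY^{(k)}=\cY^{(k-1)}-\alr(\cA_i)^\top*(\cA_i*\cX^{(k-1)}-\cB_i+\cZ^{(k)}_i)/F_i$\\[2pt]
\qquad $\cX^{(k)}=\nabla f^*(\cY^{(k)})$\\[2pt]
{\bf end}\\
\bottomrule
\end{tabular}
\end{center}

Write $\cY^{(k)}=\cA^\top*\cU^{(k)}$ with $\cU^{(k)}\in\Ra$, and set
\[
D_k:=g(\cU^{(k)}),\qquad \cE^{(k)}:=\cZ^{(k)}-(\cB-\cP*\cB).
\]
By (\ref{breg}), every upper bound on $D_k$ also bounds $\frac\gamma2\|\cX^{(k)}-\hX\|^2$. The next lemma is \cite[Theorem 3.1]{DS} with a general starting point.

\begin{lemma}\label{col}
We have $\cE^{(k)}\in\Ra$, $\|\cE^{(k)}\|\le\|\cE^{(0)}\|$, and $\E\|\cE^{(k)}\|^2\le\rc^k\|\cE^{(0)}\|^2$, where
\[
\rc:=1-(2\alc-\alc^2\lc)\sigma^2/F.
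\]
\end{lemma}
\begin{proof}
Since $\cA^\top*(\cB-\cP*\cB)=0$, the tensors $\cE^{(k)}$ obey the same recursion as $\cZ^{(k)}$, and so they stay in $\Ra$. Expanding the square gives
\[
\|\cE^{(k)}\|^2\le\|\cE^{(k-1)}\|^2-(2\alc-\alc^2\lc)\|(\cA_{:,j,:})^\top*\cE^{(k-1)}\|^2/\|\cA_{:,j,:}\|^2.
\]
Now average over $j$ and use $\|\cA^\top*\cE^{(k-1)}\|\ge\sigma\|\cE^{(k-1)}\|$.
\end{proof}

\section{Convergence of the RREK algorithm}
Our rates are expressed through
\[
h:=\frac{\alr}F,\qquad\beta:=\frac{\alr\lr}\gamma\in(0,2),\qquad a:=\frac{\alr\chi}{2-\beta},
\]
\begin{equation}\label{rate}
\Gamma(t):=\min\Big\{\frac2{2-\beta},\ (1+\sqrt{at})^2\Big\},\qquad\rho(t):=1-\frac{ht}{\Gamma(t)}.
\end{equation}
The function $\rho$ is continuous and strictly decreasing. The first entry of the minimum gives (\ref{old}), so $\rho(\nu)\le\rho_{\rm r}$. We claim that
\begin{equation}\label{elem}
ht\le\sqrt{at}+at\quad\text{and}\quad\rho(t)\ge q_0\qquad\text{for }0\le t\le2\sigma^2/\gamma.
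\end{equation}
Indeed, let $m:=\alr\chi t=(2-\beta)at$. Then $m\le2at$, and $m\le2\beta$ by (\ref{chi}). Hence $m^2\le2\beta(2-\beta)at\le2at$, and $ht\le m=m/2+m/2\le\sqrt{at}+at$. Since also $m\le2\beta\le2/(2-\beta)$, we get $m\le\Gamma(t)$. Thus $1-\rho(t)=m/(\chi F\,\Gamma(t))\le1/(\chi F)$.

We next describe one iteration in the variable $\cU$. For $\cU,\cE\in\Ra$ and $\cG:=\nabla g(\cU)$, let
\[
T_i(\cU,\cE):=\cU-\frac{\alr}{F_i}(\cP_i)^\top*(\cG_i+\cE_i)\in\Ra,\qquad\cU^+:=T_i(\cU,0).
\]
Because $\cA^\top*(\cP_i)^\top=(\cA_i)^\top$, we have $\cU^{(k)}=T_{i_k}(\cU^{(k-1)},\cE^{(k)})$, and $i_k$ is independent of both arguments. The first inequality of (\ref{smooth}) and Young's inequality give
\begin{align}
g(T_i(\cU,\cE))&\le g(\cU)-\frac{\alr}{F_i}\Big[\Big(1-\frac\beta2\Big)\|\cG_i\|^2+(1-\beta)\langle\cG_i,\cE_i\rangle-\frac\beta2\|\cE_i\|^2\Big]\notag\\
&\le g(\cU)-c_1\|\cG_i\|^2+c_2\|\cE\|^2,\label{path}
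\end{align}
where $c_1,c_2>0$ depend only on $\cA$, $\alr$, and $\gamma$. Averaging the first line with $\cE=0$ yields
\begin{equation}\label{desc}
\E_i[g(\cU^+)]\le g(\cU)-h(1-\beta/2)\|\cG\|^2.
\end{equation}
Furthermore, $\E_i[\cU^+-\cU]=-h\cG$ and $\frac12\E_i\|\cU^+-\cU\|^2\le\frac12h\alr\chi\|\cG\|^2=ah(1-\beta/2)\|\cG\|^2$. Together with (\ref{desc}), this shows that for every $\cV\in\Ra$,
\begin{equation}\label{key}
\E_i\Big[\frac12\|\cU^+-\cV\|^2+ag(\cU^+)\Big]\le\frac12\|\cU-\cV\|^2+ag(\cU)-h\langle\cG,\cU-\cV\rangle.
\end{equation}

The rate (\ref{old}) comes from (\ref{desc}). The last term of (\ref{key}) does not carry the factor $1-\beta/2$. To exploit this, we measure progress by a weighted mean of $g$ and its Moreau envelope:
\[
\Phi_\tau(\cU):=\frac1{\tau+a}\Big(\min_{\cV\in\Ra}\Big\{\tau g(\cV)+\frac12\|\cU-\cV\|^2\Big\}+ag(\cU)\Big),\qquad\tau\ge0.
\]
Clearly $\Phi_0=g$ and $\frac a{\tau+a}g\le\Phi_\tau\le g$. For $t>0$, put $\tau(t):=0$ if $\Gamma(t)=2/(2-\beta)$, and $\tau(t):=\sqrt{a/t}$ otherwise.

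\begin{lemma}\label{lyap}
Let $\cU,\cW\in\Ra$ and $\tau\ge0$.
\begin{enumerate}
\item[(i)] $\sqrt{\Phi_\tau(\cU+\cW)}\le\sqrt{\Phi_\tau(\cU)}+\|\cA^\top*\cW\|/\sqrt{2\gamma}$.
\item[(ii)] If $\max\{0,\tau-h\}\le\tau'\le\tau$, then $\E_i[\Phi_{\tau'}(\cU^+)]\le\Phi_\tau(\cU)$.
\item[(iii)] If $t>0$ and $\|\nabla g\|^2\ge tg$ on $\{g\le g(\cU)\}$, then $\E_i[\Phi_{\tau(t)}(\cU^+)]\le\rho(t)\Phi_{\tau(t)}(\cU)$.
\item[(iv)] If $0<b<h\kappa_p$, then there are $\tau,\varepsilon>0$ such that $\E_i[\Phi_\tau(\cU^+)]\le(1-bg(\cU)^{1/p})\Phi_\tau(\cU)$ whenever $g(\cU)<\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cV$ attain the minimum in $\Phi_\tau(\cU)$. Then $g(\cV)\le g(\cU)$ and $\cU-\cV=\tau\nabla g(\cV)$.

(i) Let $d=\|\cA^\top*\cW\|/\sqrt{2\gamma}$. Using the trial point $\cV+\cW$ and (\ref{smooth}), we get
\[
(\tau+a)\Phi_\tau(\cU+\cW)\le\tau\big(\sqrt{g(\cV)}+d\big)^2+\frac12\|\cU-\cV\|^2+a\big(\sqrt{g(\cU)}+d\big)^2.
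\]
The claim follows from the triangle inequality in $\R^3$.

For the other parts, let $s:=\langle\cG,\nabla g(\cV)\rangle$, so that $\langle\cG,\cU-\cV\rangle=\tau s$. The monotonicity of $\nabla g$ and the convexity of $g$ give
\begin{equation}\label{s}
\|\nabla g(\cV)\|^2\le s,\qquad\Phi_\tau(\cU)\le g(\cU)\le g(\cV)+\tau s.
\end{equation}
Using the trial point $\cV$ in $\Phi_{\tau'}(\cU^+)$ and applying (\ref{key}), we get
\begin{equation}\label{step}
(\tau'+a)\,\E_i[\Phi_{\tau'}(\cU^+)]\le(\tau+a)\Phi_\tau(\cU)-(\tau-\tau')g(\cV)-h\tau s.
\end{equation}

(ii) Since $h\ge\tau-\tau'$, (\ref{s}) shows that $(\tau-\tau')g(\cV)+h\tau s\ge(\tau-\tau')\Phi_\tau(\cU)$. Insert this in (\ref{step}).

(iii) If $\tau(t)=0$, use (\ref{desc}). Otherwise let $\tau'=\tau=\sqrt{a/t}$. By (\ref{s}) we have $g(\cV)\le s/t$ and $\Phi_\tau(\cU)\le(1/t+\tau)s$. So (\ref{step}) gives a decrease of at least
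\[
\frac{h\tau s}{\tau+a}\ge\frac{ht\,\Phi_\tau(\cU)}{(1+a/\tau)(1+t\tau)}=\frac{ht\,\Phi_\tau(\cU)}{(1+\sqrt{at})^2}.
\]

(iv) Choose $b/h<\kappa'<\kappa''<\kappa_p$, and then $\tau$ with $h\tau\kappa'/(\tau+a)\ge b$. If $g(\cU)$ is small, then $g(\cV)\le(s/\kappa'')^{p/(p+1)}$ by (\ref{s}). If we had $s<\kappa'g(\cU)^{1+1/p}$, then $g(\cU)>0$ and (\ref{s}) would give
\[
1\le(\kappa'/\kappa'')^{p/(p+1)}+\tau\kappa'g(\cU)^{1/p},
\]
which is false for small $g(\cU)$. Hence $s\ge\kappa'g(\cU)^{1/p}\Phi_\tau(\cU)$, and (\ref{step}) with $\tau'=\tau$ finishes the proof.
\end{proof}

Part (i) controls the effect of $\cE^{(j)}$. We have $\E_i\|\cA^\top*(T_i(\cU,\cE)-\cU^+)\|^2\le\alr^2\lr\|\cE\|^2/F$. Thus, if $\E_i[\Phi_{\tau'}(\cU^+)]\le q\Phi_\tau(\cU)$ for all $\cU$, then Minkowski's inequality and Lemma \ref{col} give
\begin{equation}\label{mink}
\sqrt{\E[\Phi_{\tau'}(\cU^{(j)})]}\le\sqrt{q\,\E[\Phi_\tau(\cU^{(j-1)})]}+\zeta\rc^{j/2},\qquad
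\zeta:=\alr\sqrt{\frac{\lr}{2\gamma F}}\,\|\cE^{(0)}\|.
\end{equation}
Our first theorem is an explicit estimate that applies, in particular, to every strongly admissible $f$.

\begin{theorem}\label{global}
If $\nu>0$, then for every $k\ge1$ the iterates of Algorithm 1 satisfy
\[
\E[D_k]\le\Gamma(\nu)\Big(\rho(\nu)^{k/2}\sqrt{D_0}+\zeta\sum_{j=1}^k\rho(\nu)^{(k-j)/2}\rc^{j/2}\Big)^2,
\]
with $\Gamma$ and $\rho$ as in (\ref{rate}). If $\Gamma(\nu)=2/(2-\beta)$, the leading factor $\Gamma(\nu)$ can be omitted.
\end{theorem}
\begin{proof}
Write $\rho=\rho(\nu)$, $\Gamma=\Gamma(\nu)$, $\tau=\tau(\nu)$, and $n=\lceil\tau/h\rceil$. We switch the smoothing off during the last $n$ steps. For $0\le j\le k$, let
\[
\tau_j:=\min\{\tau,(k-j)h\},\qquad w_j:=\sqrt{\E[\Phi_{\tau_j}(\cU^{(j)})]}.
\]
Then $w_0^2\le D_0$ and $w_k^2=\E[D_k]$. By Lemma \ref{lyap}(ii), (iii) and (\ref{mink}), we have $w_j\le\sqrt{q_j}\,w_{j-1}+\zeta\rc^{j/2}$ for $j\ge1$, with $q_j=\rho$ if $j\le k-n$ and $q_j=1$ otherwise. If $\tau=0$, then $n=0$ and unrolling gives the estimate without the leading factor. Otherwise, Bernoulli's inequality and (\ref{elem}) give
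\[
\rho^n\ge1-\frac{(\tau+h)\nu}\Gamma\ge1-\frac{2\sqrt{a\nu}+a\nu}\Gamma=\frac1\Gamma.
\]
Hence $q_{j+1}\cdots q_k\le\rho^{k-j-n}\le\Gamma\rho^{k-j}$, and unrolling gives the result.
\end{proof}

\begin{remark}\label{four}
Let $\xi:=\gamma\nu\chi/\lr$, so that $a\nu=\beta\xi/(2-\beta)$. By (\ref{chi}), $\xi$ is small whenever $\gamma\nu$ is small compared with $\sigma^2$ or with $\lr\min_iF_i$. For every stepsize, (\ref{old}) gives $1-\rho_{\rm r}\le\gamma\nu/(2\lr F)$. With $\beta=2-\xi^{1/3}$ we obtain instead
\[
1-\rho(\nu)\ge\frac{2-\xi^{1/3}}{(1+\sqrt2\,\xi^{1/3})^2}\,\frac{\gamma\nu}{\lr F}
=\big(4-O(\xi^{1/3})\big)\frac{\gamma\nu}{2\lr F}.
\]
For $\beta=1.5$, the value used in the experiments of \cite{DS}, the ratio $(1-\rho(\nu))/(1-\rho_{\rm r})$ also tends to four as $\xi\to0$. The column step does not limit the rate if $\alc=1/\lc$ and $\gamma\nu/\sigma^2<\lr/(2\lc)$. The factor $\rc$ is itself improved in section 4.1.

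Our proofs are valid for arbitrary positive weights $F_i$ in the row step. The choice $F_i=\|\cA_i\|_2^2$, $\beta=1$ gives the row step of \cite{SLTW} with the sampling that optimizes the bound proved there. So the same comparison applies to that bound.
\end{remark}

We now remove the global error bound. It is not enough to wait until the iterates are close to the solution, because rare runs that stay far away could dominate the expectation. The next lemma shows that such runs contribute only the rate $q_0$. By (\ref{elem}), this is never worse than $\rho(\nl)$.

\begin{lemma}\label{loc}
Let $\tau\ge0$, $\varepsilon,r>0$, and $q_0<q<1$. There are a constant $C$ and an increasing Lipschitz function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ for which the following holds. Define
\[
\Psi(\cU):=e^{\psi(g(\cU))}\Phi_\tau(\cU),\qquad
\Theta(\cU):=\begin{cases}e^{\psi(g(\cU))}\,\E_i[\Phi_\tau(\cU^+)],&g(\cU)<\varepsilon,\\ q\Psi(\cU),&g(\cU)\ge\varepsilon.\end{cases}
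\]
If $\|\cE^{(0)}\|^2\le r$, then
\begin{equation}\label{locrec}
\sqrt{\E[\Psi(\cU^{(k)})]}\le\sqrt{\E[\Theta(\cU^{(k-1)})]}+C\rc^{k/2}\|\cE^{(0)}\|.
\end{equation}
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_\tau$ and $\omega=(\tau+a)/a$, so that $g/\omega\le\Phi\le g$. Let $\cU,\cE\in\Ra$ with $\|\cE\|^2\le r$, and put $\cU':=T_i(\cU,\cE)$. By Minkowski's inequality and Lemma \ref{col}, it suffices to prove
\begin{equation}\label{goal}
\sqrt{\E_i[\Psi(\cU')]}\le\sqrt{\Theta(\cU)}+C\|\cE\|.
\end{equation}
By Lemma \ref{lyap}(i), there is a constant $c_3$ such that
\begin{equation}\label{c3}
\sqrt{\Phi(\cU')}\le\sqrt{\Phi(\cU)}+c_3(\|\cG_i\|+\|\cE\|).
\end{equation}
Fix $\theta>0$ with $e^\theta[(1+\theta)^2(q_0+\theta)+\theta]\le q$, and let $\eta:=\theta/(c_2r)$. Using Lemma \ref{basic}, choose positive constants in the following order:
\begin{itemize}
\item $L$ such that $2\omega e^{-\eta c_1L^2}\le\theta$;
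\item $H\ge\max\{\varepsilon,c_2r\}$ such that $c_3(L+\sqrt r)\le\theta\sqrt{H/\omega}$, and $N_1L^2\le\theta\|\nabla g\|^2$ on $\{g\ge H\}$;
\item $\ell$ such that $c_3\ell\le\theta\sqrt{\varepsilon/\omega}$, and $N_1\ell^2\le\theta\|\nabla g\|^2$ on $\{g\ge\varepsilon\}$;
\item $M$ such that $\omega e^{-Mc_1\ell^2}\le\theta$.
\end{itemize}
Set $\psi(t):=M\min\{t,H\}+\eta t$.

Suppose first that $g(\cU)\ge H$. By (\ref{path}),
\[
\psi(g(\cU'))-\psi(g(\cU))\le\eta\big(g(\cU')-g(\cU)\big)\le\theta-\eta c_1\|\cG_i\|^2.
\]
The event $\|\cG_i\|\le L$ has probability at most $q_0+\theta$ by (\ref{prob}). On this event (\ref{c3}) gives $\Psi(\cU')\le e^\theta(1+\theta)^2\Psi(\cU)$. On its complement we use $\Phi(\cU')\le g(\cU')\le2g(\cU)\le2\omega\Phi(\cU)$ to get $\Psi(\cU')\le e^\theta\theta\Psi(\cU)$. Thus $\E_i[\Psi(\cU')]\le q\Psi(\cU)$, and (\ref{goal}) holds.

Now suppose that $g(\cU)<H$. By (\ref{path}) with $\cE=0$, we have $g(\cU^+)\le g(\cU)$ and
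\[
\psi(g(\cU^+))\le\psi(g(\cU))-Mc_1\|\cG_i\|^2.
\]
We claim that $\E_i[\Psi(\cU^+)]\le\Theta(\cU)$. This is immediate if $g(\cU)<\varepsilon$. If $g(\cU)\ge\varepsilon$, the event $\|\cG_i\|\le\ell$ has probability at most $q_0+\theta$, and on it $\Psi(\cU^+)\le(1+\theta)^2\Psi(\cU)$ by (\ref{c3}) with $\cE=0$. On its complement, $\Psi(\cU^+)\le\omega e^{-Mc_1\ell^2}\Psi(\cU)\le\theta\Psi(\cU)$. This proves the claim.

Finally, $\cU'$ and $\cU^+$ lie in the compact convex set $\{g\le2H\}$. On this set $\sqrt\Psi$ is a product of bounded Lipschitz functions, and hence is Lipschitz. Since $\|\cU'-\cU^+\|\le\alr\|\cE\|/F_i$, we get $\sqrt{\Psi(\cU')}\le\sqrt{\Psi(\cU^+)}+C\|\cE\|$. The claim and Minkowski's inequality give (\ref{goal}).
\end{proof}

We can now state the main result. For $r>0$, let $Q_k(r)$ be the supremum of $\E[D_k]$ over all initial values with $D_0+\|\cE^{(0)}\|^2\le r$. We use the conventions $1/\infty=0$ and $1/0=\infty$.

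\begin{theorem}\label{main}
Let $f$ be any real-valued $\gamma$-strongly convex function, and let $r>0$.
\begin{enumerate}
\item[(a)] If $\nl>0$, then for every $\bar\rho>\max\{\rc,\rho(\nl)\}$ there is a constant $C$ such that
\begin{equation}\label{unif}
\E[D_k]\le C\bar\rho^{\,k}\big(D_0+\|\cE^{(0)}\|^2\big)\qquad\text{for all $k$, whenever }D_0+\|\cE^{(0)}\|^2\le r.
\end{equation}
\item[(b)] For every $p\ge1$,
\[
\limsup_{k\to\infty}k^pQ_k(r)\le\Big(\frac p{h\kappa_p}\Big)^p.
\]
In particular, $\E[D_k]=o(1/k)$ always holds.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $0<t<\nl$ with $\rho(t)<\bar\rho$, and $\varepsilon>0$ with $\|\nabla g\|^2\ge tg$ on $\{g<\varepsilon\}$. By Lemma \ref{basic} and (\ref{elem}), $1>\rho(t)>\rho(\nl)\ge q_0$. Apply Lemma \ref{loc} with $\tau=\tau(t)$ and $q=\rho(t)$. Lemma \ref{lyap}(iii) gives $\Theta\le q\Psi$ everywhere. So $v_k:=\E[\Psi(\cU^{(k)})]$ satisfies
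\[
\sqrt{v_k}\le q^{k/2}\sqrt{v_0}+C\|\cE^{(0)}\|\sum_{j=1}^kq^{(k-j)/2}\rc^{j/2}.
\]
Since $v_0\le e^{\psi(r)}D_0$, $\E[D_k]\le(1+\tau/a)v_k$, and $\max\{q,\rc\}<\bar\rho$, we obtain (\ref{unif}).

(b) We may assume that $\kappa_p>0$. Fix $0<b'<b<h\kappa_p$ and put $\Lambda:=(p/b')^p$. Take $\tau$ and $\varepsilon$ from Lemma \ref{lyap}(iv), and apply Lemma \ref{loc} with any $q\in(q_0,1)$. Choose $\delta\in(0,\varepsilon]$ so small that $b\delta^{1/p}\le1-q$ and $be^{-\psi(\delta)/p}\ge b'$. Because $\Psi\le e^{\psi(\delta)}g$ on $\{g\le\delta\}$, we have everywhere
\[
\Theta\le\big(1-b\min\{g,\delta\}^{1/p}\big)\Psi\le\big(1-b'\min\{\Psi,\delta\}^{1/p}\big)\Psi.
\]
If $k$ is so large that $(p+1)/k\le b'\delta^{1/p}$, then
\[
b'x\min\{x,\delta\}^{1/p}\ge\frac{p+1}k\,x-\frac\Lambda{k^{p+1}}\qquad\text{for all }x\ge0.
\]
This is clear for $x\ge\delta$. For $x\le\delta$ it holds because the right side is the tangent to the convex function $b'x^{1+1/p}$ at $\Lambda k^{-p}$.

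Again let $v_k:=\E[\Psi(\cU^{(k)})]$. All estimates below are uniform over the initial values defining $Q_k(r)$. By (\ref{locrec}) and $\Theta\le\Psi$, the sequence $v_k$ is bounded. Squaring (\ref{locrec}) therefore gives
\[
v_k\le\Big(1-\frac{p+1}k\Big)v_{k-1}+\frac\Lambda{k^{p+1}}+O(\rc^{k/2}),
\]
a recursion of the type treated by Chung \cite{Chung}. By Bernoulli's inequality, $k^{p+1}v_k\le(k-1)^{p+1}v_{k-1}+\Lambda+o(1)$. Summing yields $k^pv_k\le\Lambda+o(1)$.

To return to $D_k$, let $n=\lceil\tau/h\rceil$ and switch the smoothing off as in the proof of Theorem \ref{global}. Lemma \ref{lyap}(ii), (\ref{mink}) with $q=1$, and $\Phi_\tau\le\Psi$ give
\[
\sqrt{\E[D_k]}\le\sqrt{v_{k-n}}+n\zeta\rc^{(k-n)/2}\qquad(k>n).
\]
As $n$ is fixed, $\limsup_kk^pQ_k(r)\le\Lambda$. Now let $b'\uparrow h\kappa_p$. The last assertion follows from $\kappa_1=\infty$.
\end{proof}

\begin{remark}
Part (a) covers problems for which no global error bound holds. For $f(\cX)=\frac12\|\cX\|^2+\|\cX\|^4$, the tensor $\cX=\nabla f^*(\cA^\top*\cU)$ ranges over $\ran_K(\cA^\top)$. Hence $\|\nabla g\|$ is comparable to $\|\cX-\hX\|$. The Bregman distance is of order $\|\cX\|^4$ at infinity and of order $\|\cX-\hX\|^2$ near $\hX$. Thus $\nu=0<\nl$ for all $\cA$ and $\cB$.
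\end{remark}

\section{Special cases}

\subsection{Tensor least squares}
Let $f(\cX)=\frac12\|\cX\|^2$. Then $\hX=\cA^\dag*\cB$ and $\nu=\nl=2\sigma^2$. This case also describes the auxiliary sequence for every $f$. Indeed, $\cE^{(k)}$ is the iterate of Algorithm 1 for the quadratic objective and the data $(\cA^\top,0)$, with row stepsize $\alc$ and zero auxiliary variable. Let $\Gamma_{\rm c}$ be the value of $\Gamma(2\sigma^2)$ for that problem. Theorem \ref{global} gives
\[
\E\|\cE^{(k)}\|^2\le\Gamma_{\rm c}\,\tilde\rho_{\rm c}^{\,k}\|\cE^{(0)}\|^2,\qquad
\tilde\rho_{\rm c}:=1-\frac{2\alc\sigma^2}{\Gamma_{\rm c}F}\le\rc.
\]
We may use this bound in (\ref{mink}) and (\ref{locrec}). So Theorems \ref{global} and \ref{main} remain true with $\tilde\rho_{\rm c}$ and $\sqrt{\Gamma_{\rm c}}\,\zeta$ in place of $\rc$ and $\zeta$. For least squares this reads as follows.

\begin{corollary}
For $f(\cX)=\frac12\|\cX\|^2$, the iterates of Algorithm 1 satisfy
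\[
\limsup_{k\to\infty}\big(\E\|\cX^{(k)}-\cA^\dag*\cB\|^2\big)^{1/k}\le1-\frac{2\sigma^2}F\min\Big\{\frac{\alr}{\Gamma(2\sigma^2)},\frac{\alc}{\Gamma_{\rm c}}\Big\}.
\]
\end{corollary}

\subsection{Sparse tensor recovery}
Let $f(\cX)=\frac12\|\cX\|^2+\lambda\|\cX\|_1$ with $\lambda>0$, so that $\nabla f^*$ is soft shrinkage, and assume that $\cP*\cB\ne0$. In this subsection we vectorize tensors and write them in lowercase. Let $\mathbf M$ be the matrix of $\cX\mapsto\cA*\cX$, let $\mathbf M_J$ be its submatrix with columns in $J$, and let $S$ be the support of $\hat x$. Define
\[
\tilde\sigma:=\min_{\mathbf M_J\ne0}\sigma_{\min}(\mathbf M_J),\qquad
\sigma_S:=\min_{J\supseteq S}\sigma_{\min}(\mathbf M_J)\ge\tilde\sigma.
\]
The bound of Sch\"opfer and Lorenz \cite{SL}, restated in \cite[Example 3.1]{SLTW}, is $\nu\ge\tilde\sigma^2|\hat x|_{\min}/(|\hat x|_{\min}+2\lambda)$, where $|\hat x|_{\min}$ is the smallest nonzero modulus of an entry of $\hat x$. No estimate of $\nu$ can avoid the decay in $\lambda$, because evaluating at $\cU=0$ gives
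\[
\nu\le\frac{\|\cP*\cB\|^2}{f(\hX)}\le\frac{\|\cP*\cB\|^2}{\lambda\|\cA^\dag*\cB\|}.
\]
Thus, for any fixed data, $\xi\to0$ in Remark \ref{four} and $\rho_{\rm r}\to1$ as $\lambda\to\infty$. The asymptotic rate of the algorithm, however, stays below one by a margin independent of $\lambda$.

\begin{corollary}
For the sparse objective we have $\nl\ge2\sigma_S^2$. Consequently,
\[
\limsup_{k\to\infty}(\E[D_k])^{1/k}\le\max\{\rc,\rho(2\sigma_S^2)\}\le\max\{\rc,\rho(2\tilde\sigma^2)\}.
\]
\end{corollary}
\begin{proof}
Take a sequence $u_n$ realizing the lower limit that defines $\nl$, with corresponding $y_n=\mathbf M^\top u_n$ and $x_n$. Passing to a subsequence, we may assume that $u_n\to\hat u$ and that all $x_n$ have the same sign vector $z$, with support $J$. Since $x_n\to\hat x$ by (\ref{breg}), we have $J\supseteq S$, and $z$ agrees with the sign of $\hat x$ on $S$.

On $J$ we have $x_n=y_n-\lambda z$, and in the limit $\hat x=\mathbf M^\top\hat u-\lambda z$. So $x_n-\hat x$ vanishes outside $J$ and equals $\mathbf M_J^\top(u_n-\hat u)$ on $J$. This gives $\|\mathbf M(x_n-\hat x)\|\ge\sigma_S\|x_n-\hat x\|$. Also,
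\[
g(u_n)=\frac12\|x_n-\hat x\|^2+\lambda\|\hat x\|_1-\langle y_n-x_n,\hat x\rangle=\frac12\|x_n-\hat x\|^2.
\]
Hence $\nl\ge2\sigma_S^2$, and Theorem \ref{main}(a) applies.
\end{proof}

\section{Sharpness of the estimates}

\subsection{A lower bound for every problem}
We consider runs with $\cE^{(0)}=0$, for which $\cE^{(k)}=0$ for all $k$.

\begin{theorem}\label{lower}
If $\cE^{(0)}=0$, then for every $\cY^{(0)}\in\ran_K(\cA^\top)$ and every $k\ge0$,
\[
\E[D_k]\ge D_0-\big(\sqrt{kh}+\sqrt{2a}\big)^2\|\nabla g(\cU^{(0)})\|^2.
\]
\end{theorem}
\begin{proof}
Let $G:=\|\nabla g(\cU^{(0)})\|$. If $G=0$, then $D_0=0$ and there is nothing to prove. Otherwise put $d_k:=(D_0-\E[D_k])/G^2$, which is nonnegative by (\ref{desc}). Apply (\ref{key}) with $\cV=\cU^{(0)}$, use $\langle\cG,\cU-\cV\rangle\ge g(\cU)-g(\cV)$, and sum over the iterations. This gives
\[
\E\|\cU^{(k)}-\cU^{(0)}\|^2\le2G^2\Big(ad_k+h\sum_{j<k}d_j\Big).
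\]
Convexity at $\cU^{(0)}$ gives $Gd_k\le\E\|\cU^{(k)}-\cU^{(0)}\|$. Therefore
\[
d_k^2-2ad_k\le2h\sum_{j<k}d_j.
\]
Let $\phi(x):=(\sqrt x+\sqrt{2a})^2$. Then $\phi'=\sqrt{\phi/x}$ and $\phi-a\ge\sqrt{x\phi}$, so $(\phi^2-2a\phi)'\ge2\phi$. Since $\phi(0)=2a$ and $\phi$ is increasing,
\[
\phi(kh)^2-2a\phi(kh)\ge2\int_0^{kh}\phi(x)\,dx\ge2h\sum_{j<k}\phi(jh).
\]
The map $d\mapsto d^2-2ad$ is strictly increasing on $[a,\infty)$. Induction now gives $d_k\le\phi(kh)$.
\end{proof}

\begin{remark}
For $\nu>0$ and $\cE^{(0)}=0$, Theorems \ref{global} and \ref{lower} give
\[
1-\big(\sqrt{kh\nu}+\sqrt{2a\nu}\big)^2\le\sup_{D_0>0}\frac{\E[D_k]}{D_0}
\le(1+\sqrt{a\nu})^2\exp\Big(-\frac{kh\nu}{(1+\sqrt{a\nu})^2}\Big).
\]
As $a\nu\to0$, the worst-case number of iterations needed to halve the error thus lies between $(1/2-o(1))/(h\nu)$ and $(\ln2+o(1))/(h\nu)$. This holds for each individual choice of $f$, $\cA$, and $\cB$.
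\end{remark}

\begin{corollary}\label{converse}
Let $r>0$. An estimate (\ref{unif}) with $\bar\rho<1$ holds if and only if $\nl>0$. For every $p\ge1$,
\[
\frac1{(p+1)^{p+1}}\Big(\frac p{h\kappa_p}\Big)^p\le\limsup_{k\to\infty}k^pQ_k(r)\le\Big(\frac p{h\kappa_p}\Big)^p.
\]
In particular, $Q_k(r)=O(k^{-p})$ if and only if $\kappa_p>0$.
\end{corollary}
\begin{proof}
Sufficiency and the upper bound are Theorem \ref{main}. For the converse, take $\cE^{(0)}=0$. If (\ref{unif}) holds, fix $k$ with $C\bar\rho^{\,k}\le1/2$. Theorem \ref{lower} gives $g\le2(\sqrt{kh}+\sqrt{2a})^2\|\nabla g\|^2$ on $\{g\le r\}$, so $\nl>0$.

Next let $C>\limsup_kk^pQ_k(r)$, assuming that this upper limit is finite. For small $D_0>0$, take $k=\lceil((p+1)C/D_0)^{1/p}\rceil$. Then $\E[D_k]\le Ck^{-p}\le D_0/(p+1)$. As $D_0\to0$, Theorem \ref{lower} gives
\[
\frac{pD_0}{p+1}\le(1+o(1))\,h\Big(\frac{(p+1)C}{D_0}\Big)^{1/p}\|\nabla g(\cU^{(0)})\|^2.
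\]
Hence $h\kappa_pC^{1/p}\ge p(p+1)^{-1-1/p}$, which yields the lower bound.
\end{proof}

\subsection{Examples}
The first two examples show that the constants in our rates cannot be improved. The third shows that polynomial rates occur for a standard regularizer.

\begin{example}[the linear rate]
Let $\cA$ be arbitrary, $\cA^\top*\cB=0$, and $\cZ^{(0)}=\cB$, so that $\cE^{(0)}=0$. Choose $\cV$ with $\|\cV\|=1$ and $\cA^\top*\cA*\cV=\sigma^2\cV$. For $L\ge\gamma$, let
\[
f(\cX)=\frac\gamma2\|\cX\|^2+\frac{L-\gamma}2\langle\cV,\cX\rangle^2.
\]
Then $g$ is a quadratic form. Its Hessian has smallest eigenvalue $\sigma^2/L$, with eigenvector $\cA*\cV$. So $\nu=\nl=2\sigma^2/L$, which can be any number in $(0,2\sigma^2/\gamma]$. For $\cU^{(0)}=\cA*\cV$ we have $\E[\cU^{(k)}]=(1-h\nu/2)^k\cU^{(0)}$, by the usual recursion for the mean \cite{GR}. Jensen's inequality gives $\E[D_k]\ge(1-h\nu/2)^{2k}D_0$. Hence no rate below $1-h\nu$ is valid, while $\rho(\nu)=1-h\nu(1-O(\sqrt{a\nu}))$.
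\end{example}

\begin{example}[the polynomial constant]
Let all dimensions be one, $\cA=1$, $\cB=\cZ^{(0)}=0$, $\alr\le1$, and $\cY^{(0)}>0$. For $p>1$, take $f(x)=\frac12x^2+|x|^m$ with $m=2p/(p+1)$. The iterates decrease to $0$ and stay positive. In terms of $x>0$ we have $g=\frac12x^2+(m-1)x^m$ and $\nabla g=x$. Thus $\|\nabla g\|^2/g^{1+1/p}\to\kappa_p=(m-1)^{-2/m}$. By convexity,
\[
D_k\ge D_{k-1}-(1+o(1))h\kappa_pD_{k-1}^{1+1/p},
\]
so $D_k^{-1/p}-D_{k-1}^{-1/p}\le h\kappa_p/p+o(1)$. Together with Theorem \ref{main}(b), this gives $k^pD_k\to(p/(h\kappa_p))^p$.
\end{example}

\begin{example}[tube sparsity]
Let $(N_1,N_2,N_3,K)=(2,3,2,1)$, and let $\cA$ have frontal slices $\left[\begin{smallmatrix}2&1&1\\0&1&-1\end{smallmatrix}\right]$ and $0$. We list tensors by their tubes, which lie in $\R^2$ with standard basis $e_1,e_2$. Let $\cB=(2e_1,0)$ and $f(\cX)=\frac12\|\cX\|^2+\sum_{j=1}^3\|x_j\|$. Then $\hX=(e_1,0,0)$, since this tensor is feasible and $\cA^\top*(e_1,0)\in\partial f(\hX)$. With $t_+=\max\{t,0\}$,
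\[
g(u_1,u_2)=\frac12(2\|u_1\|-1)_+^2-2\langle u_1,e_1\rangle+\frac32+\frac12\sum_\pm(\|u_1\pm u_2\|-1)_+^2.
\]
If $g<1/2$, then $\|u_1\|>1/2$, and the first three terms sum to $(\|u_1\|-1)^2+\|u_1-e_1\|^2$. Hence $\|u_1-e_1\|\le\sqrt g$. Also $\|u_1\|^2+\|u_2\|^2\le\max_\pm\|u_1\pm u_2\|^2\le(1+\sqrt{2g})^2$. So the distance $d$ to $(e_1,0)$ is $O(g^{1/4})$, and $g\le\|\nabla g\|\,d$ gives $\kappa_2>0$.

On the other hand, $g(e_1,te_2)\le t^4/4$. For small $t>0$, let $\cU$ minimize $g$ on the hyperplane $\langle u_2,e_2\rangle=t$. Then $g(\cU)$ has exact order $t^4$, and $\nabla g(\cU)=\mu\,(0,e_2)$ for some $\mu$. The gradient inequality at $\cU$, tested at $(e_1,0)$ and $(e_1,2te_2)$, gives $0\le\mu\le4t^3$. Thus $\kappa_2<\infty$, and Corollary \ref{converse} shows that $0<\limsup_kk^2Q_k(r)<\infty$.
\end{example}

\section{Concluding remarks}
We have shown that the RREK algorithm converges in expectation with asymptotic rate at most $\max\{\rc,\rho(\nl)\}$, that the exponent of $\rho$ is optimal to first order on ill-conditioned problems, and that local error bounds characterize uniform linear and polynomial convergence. The converse statements concern the worst case over initial values, including warm starts of $\cZ^{(0)}$, so a particular run may be faster. The constant $C$ in Theorem \ref{main}(a) is not explicit and can be large; Theorem \ref{global} supplies explicit constants when $\nu>0$. We do not know whether the correction of order $\sqrt{a\nu}$ in (\ref{rate}) can be reduced to order $a\nu$.

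{\small
\begin{thebibliography}{99}
\bibitem{AWL} A. Agaskar, C. Wang, and Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, in Proc. IEEE GlobalSIP, 2014.
\bibitem{Beck} A. Beck, {\it First-Order Methods in Optimization}, SIAM, 2017.
\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, From error bounds to the complexity of first-order descent methods for convex functions, Math. Program., 165 (2017).
\bibitem{CQ} X. Chen and J. Qin, Regularized Kaczmarz algorithms for tensor recovery, SIAM J. Imaging Sci., 14 (2021).
\bibitem{Chung} K. L. Chung, On a stochastic approximation method, Ann. Math. Statist., 25 (1954).
\bibitem{DD} D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim., 29 (2019).
\bibitem{D1} Z. Dong, A. Xiao, G. Yin, and J. Yin, A relaxed randomized averaging block extended Bregman-Kaczmarz method for combined optimization problems, arXiv:2512.09825, 2025.
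\bibitem{D2} Z. Dong, A. Xiao, G. Yin, and J. Yin, Adaptive randomized extended Bregman-Kaczmarz method for combined optimization problems, arXiv:2601.11157, 2026.
\bibitem{DS} K. Du and X.-H. Sun, Randomized regularized extended Kaczmarz algorithms for tensor recovery, arXiv:2112.08566, 2021.
\bibitem{GR} R. M. Gower and P. Richt\'arik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl., 36 (2015).
\bibitem{Hajek} B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, Adv. Appl. Probab., 14 (1982).
\bibitem{KM} M. E. Kilmer and C. D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl., 435 (2011).
\bibitem{LDY} V. Leplat, Z. Dong, and J. Yin, A unified framework for randomized row-action methods for structured data fitting and constraint geometry, arXiv:2610.14764, 2026.
\bibitem{NNG} I. Necoara, Yu. Nesterov, and F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, Math. Program., 175 (2019).
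\bibitem{Nes} Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, SIAM J. Optim., 22 (2012).
\bibitem{Petra} S. Petra, Randomized sparse block Kaczmarz as randomized dual block-coordinate descent, An. \c St. Univ. Ovidius Constan\c ta, 23 (2015).
\bibitem{SL} F. Sch\"opfer and D. A. Lorenz, Linear convergence of the randomized sparse Kaczmarz method, Math. Program., 173 (2019).
\bibitem{SLTW} F. Sch\"opfer, D. A. Lorenz, L. Tondji, and M. Winkler, Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems, Linear Algebra Appl., 652 (2022). Numbering as in arXiv:2201.08620.
\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl., 15 (2009).
\bibitem{ZF} A. Zouzias and N. M. Freris, Randomized extended Kaczmarz for solving least squares, SIAM J. Matrix Anal. Appl., 34 (2013).
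\end{thebibliography}
}

\end{document}
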